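# On Circuit Augmentation for Pseudoflows: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt and Morrison showed that three classical network flows algorithms are circuit augmentation schemes over a pseudoflow polyhedron: the Successive Shortest Path Algorithm, the Generic (or Shortest) Augmenting Path Algorithm, and the Hungarian Method. They also showed that the last of these walks along edges.

We give a shorter proof. One lemma determines the steps and the pivot choices for all three algorithms. The Hungarian Method becomes a special case of the result for successive shortest paths, with an objective function that is read off the input instead of being fitted to an observed run. The edge walk property follows directly from the flow balance equations.

## 1 Introduction

Many network flows algorithms can be read as walks over a polyhedron, steered by a pivot rule. For a network $G=(N,A)$ with node-arc incidence matrix $A_G$, supplies $b$, finite capacities $u$ and costs $c\ge 0$, the min-cost flow problem is

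$$\min\{c^\top x : A_Gx=b,\ 0\le x\le u\}. \tag{MCF}$$

The network Simplex method follows edges of this polyhedron, and cycle canceling follows its circuits; see [1, 9]. Algorithms that build a flow from zero do not fit this picture, because their iterates violate the equations. Borgwardt and Morrison [4] absorbed the violation in slack variables and identified three such algorithms as circuit augmentation schemes over the resulting *pseudoflow polyhedron* $P$. In this work, we simplify their proof, which is the only one we know of.

### 1.1 Preliminaries

The *circuits* of a polyhedron $\{y: Ey=d,\ By\le d'\}$ are the nonzero $g\in\ker E$, scaled to coprime integers, for which $Bg$ has inclusion-minimal support. A circuit is *feasible* at $y$ if a small positive step along it stays in the polyhedron. A *circuit walk* starts at a vertex and takes steps of maximal length along feasible circuits. It is an *edge walk* if all steps follow edges, and a *general walk* if it visits a non-vertex.

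A *circuit augmentation scheme* takes such steps along improving circuits, chosen by a pivot rule, until none is left. *Dantzig's rule* for minimizing $f^\top y$ picks a feasible circuit with least $f^\top g$. The *steepest-ascent rule* for maximizing $f^\top y$ picks one with greatest $f^\top g/\|Bg\|_1$. A scheme *replicates* a run of an algorithm if, for some resolution of ties, the two produce the same walk.

As in [4], the *largest-coefficient rule* of the Simplex method compares the edges at the current vertex by the reduced costs of their entering variables. It is an edge rule in the sense of [3]. Section 4.2 also treats the version with degenerate pivots.

### 1.2 Contributions and Outline

We prove the main result of [4], which is stated there as Lemmas 2–4, Theorems 2–5 and Corollaries 2–4.

**Main Theorem.** *For suitable objective functions, the following hold over $P$.*

1. *Every run of the Successive Shortest Path Algorithm performs a circuit walk. Dantzig's rule replicates a run.*
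2. *Every run of the Generic Augmenting Path Algorithm performs a circuit walk. Any pivot rule replicates a run, and steepest ascent replicates a run of the Shortest Augmenting Path Algorithm.*
3. *Every run of the Hungarian Method performs an edge walk, within a face in which all circuit walks are edge walks. The run is replicated by Dantzig's rule, and by the primal Simplex method with the largest-coefficient rule.*

*The walks in parts 1 and 2 can be general walks.*

Section 2 recalls $P$ and proves the lemma common to all three algorithms. Sections 3.1–3.3 prove parts 1–3. Section 4 contains two supplements that the Main Theorem does not need. The proof is simpler than the original in three places.

- **One lemma for all algorithms.** In [4], the circuits are sorted into types, and each algorithm receives one induction for its walk and another for its pivot rule. Lemma 3 replaces these. It develops the count of slack arcs used in the proof of [4, Theorem 2].
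- **No separate scheme for the Hungarian Method.** In [4], a run is observed first, and graded penalties then force its order of augmentations, separately for the greedy stage and the main loop. This is unnecessary: after the initial row and column reduction, the method always uses a globally cheapest augmenting path (Lemma 4). So part 1 applies, and one objective serves all runs.
- **Edges from the equations.** In [4], the edge walk property uses total unimodularity, three exposing objective functions and a case distinction over circuit types. Theorem 3 uses only that the variables at each node sum to one.

The polyhedron, its network interpretation and the objective in part 1 are due to [4]. The link between the Hungarian Method and shortest augmenting paths is classical [10, 11, 15], and our contribution is its use here. Theorem 3 is close to the adjacency criteria for matching, assignment and transportation polytopes [2, 7, 13], and to the edge walk property of fixed-size partition polytopes [5]. We do not invoke any of these results. Besides the definitions of the algorithms, the Main Theorem uses only the textbook correctness of the Successive Shortest Path Algorithm, to see that scheme and algorithm stop together.

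## 2 Pseudoflow Polyhedron

We define the polyhedron and its starting vertex, and then identify the circuits that correspond to augmenting paths.

### 2.1 Definition and Starting Vertex

A *pseudoflow* is a vector $x$ with $0\le x\le u$. Its *excess* is $e=b-A_Gx$. The pseudoflow polyhedron is

$$P=\{(x,s^+,s^-) : A_Gx-s^++s^-=b,\ \ 0\le x\le u,\ \ s^+,s^-\ge0\}.$$

The *lift* of a pseudoflow is

$$\hat x=(x,\ \max(-e,0),\ \max(e,0)),$$

with maxima taken componentwise. The lifts are exactly the points of $P$ with at most one positive slack per node. The *walk* of a run of an algorithm is the sequence of lifts of its pseudoflows. All our runs start at $x=0$.

**Lemma 1.** *The point $\hat 0$ is a vertex of $P$.*

**Proof.** At each node, choose a slack that vanishes at $\hat0$. Setting these slacks and $x$ to zero defines a face on which the equations determine all remaining variables. ∎

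### 2.2 Circuits and Augmenting Paths

The *pseudoflow network* arises from $G$ by adding a node $r$ and, for each $i\in N$, an arc $(r,i)$ carrying $s_i^+$ and an arc $(i,r)$ carrying $s_i^-$. The equations of $P$ are its flow balance equations at the nodes of $N$.

Paths and cycles are simple and may traverse arcs in either direction. We identify them with their signed incidence vectors. A nonempty forest has two leaves, at most one of which is $r$. Therefore:

$(\ast)$ *A nonempty arc set that meets no node of $N$ in exactly one arc contains a cycle.*

This gives the standard description of the circuits; cf. [4, Theorem 1].

**Lemma 2.** *The circuits of $P$ are the cycles of the pseudoflow network.*

**Proof.** The inequalities of $P$ are bounds on single variables, and each variable has one. So the circuits are the scaled kernel vectors of minimal support. By $(\ast)$, the support of a nonzero kernel vector contains a cycle. By flow balance, the kernel vectors supported within a cycle are exactly its multiples. ∎

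Setting slacks to zero amounts to deleting arcs, so the lemma also describes the circuits of the faces used below.

A path in $G$ is *residual* at $x$ if $x_a<u_a$ on its forward arcs and $x_a>0$ on its backward arcs. We use two settings, in which $\chi_i$ denotes a unit vector.

- **Min-cost setting.** Here $x$ is any pseudoflow. An *augmenting path* is a residual path $H$ from a node $i$ with $e_i>0$ to a node $j$ with $e_j<0$. Put $g_H=(H,-\chi_j,-\chi_i)$. Let $w$ be $0$ on $A$ and $1$ on all slacks.
- **Max flow setting.** Here $b=0$, and $x$ is a flow of nonnegative value from a source $\sigma$ to a sink $\tau$. An *augmenting path* is a residual path $H$ from $\sigma$ to $\tau$. Put $g_H=(H,\chi_\sigma,\chi_\tau)$. Let $w$ be $0$ on $A$, $-1$ on $s_\sigma^+$ and $s_\tau^-$, and $1$ on the other slacks.

To *augment* along $H$ is to replace $x$ by $x+\delta H$. Here $\delta$ is the least residual capacity on $H$, capped in the min-cost setting by $e_i$ and $-e_j$.

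**Lemma 3.** *In both settings:*

1. *The feasible circuits $g$ at $\hat x$ with $w^\top g<0$ are exactly the vectors $g_H$ for augmenting paths $H$. They all have $w^\top g_H=-2$.*
2. *The maximal step from $\hat x$ along $g_H$ ends at the lift of the pseudoflow obtained by augmenting along $H$.*

**Proof.** A cycle either avoids $r$, or leaves $r$ once and returns once. Each of these two moves contributes $\pm1$ to $w^\top g$. So $w^\top g<0$ exactly when the cycle passes through $r$ and both moves contribute $-1$.

In the min-cost setting, a feasible move contributes $-1$ exactly when it decreases a positive slack. That is, it goes from $r$ to a node of positive excess, or to $r$ from a node of negative excess. In the max flow setting, the slacks of weight $1$ are zero and cannot decrease. So the moves contributing $-1$ are those that increase $s_\sigma^+$ or $s_\tau^-$. In both settings the two end nodes differ, and the rest of the cycle can be any residual path between them. This proves the first claim.

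A step along $g_H$ is limited by the residual capacities on $H$ and by the decreasing slacks. These are $s_i^-=e_i$ and $s_j^+=-e_j$ in the min-cost setting, and there are none in the max flow setting. So the step has length $\delta$. Afterwards each node still has at most one positive slack, so the new point is a lift. ∎

**Corollary 1.** *Every sequence of augmentations from $x=0$ performs a circuit walk. In the min-cost setting, it stays in the face where $s_i^+=0$ for $b_i\ge0$ and $s_i^-=0$ for $b_i\le0$. In the max flow setting, it stays in the face where all slacks except $s_\sigma^+$ and $s_\tau^-$ vanish.*

**Proof.** Apply Lemmas 1 and 3. The listed slacks vanish at $\hat0$, and no $g_H$ increases them. ∎

## 3 Circuit Augmentation Schemes

All three algorithms are sequences of augmentations, so they perform circuit walks by Corollary 1. It remains to compare their choice of paths with the pivot rules, and to determine the types of the walks.

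### 3.1 Successive Shortest Path

Let (MCF) be feasible. While $e\ne0$, the Successive Shortest Path Algorithm (SSPA) augments along an augmenting path that is cheapest between its two end nodes. Implementations use reduced costs $c-A_G^\top\pi$ for node potentials $\pi$. This does not affect the choice, because a path $H$ from $i$ to $j$ satisfies

$$(c-A_G^\top\pi)^\top H=c^\top H-\pi_i+\pi_j. \tag{1}$$

The algorithm is correct [1, Section 9.7]: an augmenting path exists while $e\neq0$, and once $e=0$ the flow has minimum cost. We call an augmenting path *globally cheapest* if it has least cost among all augmenting paths, whatever their end nodes.

**Example 1.** Take arcs $(\sigma,1),(\sigma,2),(2,1)$ of capacity $1$ and arcs $(1,3),(3,\tau),(1,4),(4,\tau)$ of capacity $2$, all of cost $1$. Let $b_\sigma=2$, $b_\tau=-2$ and $b_i=0$ otherwise. The SSPA may augment along $\sigma,1,3,\tau$ and then along $\sigma,2,1,4,\tau$. Every arc then carries one unit. The four arcs of capacity $2$ form a cycle that is feasible in both directions, so the walk ends at a non-vertex.

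From now on, fix $M>\|c\|_1$.

**Theorem 1.** *For minimizing $f=(c,M\mathbf 1,M\mathbf 1)$, the walks of Dantzig's rule from $\hat0$ are exactly the walks of those SSPA runs that always use a globally cheapest path.*

**Proof.** For a circuit $g$ with $x$-part $g_x$, we have $f^\top g=c^\top g_x+Mw^\top g$ and $|c^\top g_x|<M$. By Lemma 3, at a lift $\hat x$ every augmenting path $H$ has

$$f^\top g_H=c^\top H-2M<-M,$$

while every other feasible circuit has $f^\top g>-M$. So, while $e\ne0$, the Dantzig steps are exactly the augmentations along globally cheapest paths. These are legal choices for the SSPA.

Once $e=0$, all slacks vanish. A feasible circuit through $r$ then increases two slacks and has $f^\top g>M$. A feasible circuit avoiding $r$ is not improving, because the flow has minimum cost. So the scheme stops when the SSPA does. ∎

### 3.2 Generic Augmenting Path

The Generic Augmenting Path Algorithm (GAPA) works in the max flow setting and augments along arbitrary augmenting paths until none exists. The Shortest Augmenting Path Algorithm (SAPA) always takes one with the fewest arcs. The two augmentations of Example 1 form a run of the SAPA, so both algorithms can perform general walks.

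**Theorem 2.** *For maximizing $-w^\top y$ from $\hat0$, any pivot rule replicates a run of the GAPA, and steepest ascent replicates a run of the SAPA. This holds however ties are resolved.*

**Proof.** By Lemma 3, the improving feasible circuits are exactly the $g_H$, and their maximal steps are the augmentations. This gives the first claim. Each arc of $G$ has two bounds and each slack has one. So if $H$ has $k$ arcs, the steepest-ascent ratio of $g_H$ is $2/(2k+2)$, which is greatest exactly when $k$ is least. ∎

### 3.3 Hungarian Method

The assignment problem is the min-cost setting with $N=L\mathbin{\dot\cup}T$, $|L|=|T|$, $A=L\times T$, $u=\mathbf 1$, and $b=1$ on $L$, $b=-1$ on $T$. View $c$ as a matrix with rows $L$ and columns $T$. Like [4], we use Munkres's form [14] of the Hungarian Method (HM), in which starred entries mark the current matching $x$.

> **Reduction.** Subtract from each row $\ell$ its minimum $p_\ell$, and then from each column $t$ its minimum $p_t$. Call the result $\bar c$, and start with the working matrix $c'=\bar c$.
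>
> **Greedy stage.** While some zero has no star in its row or column, star it.
>
> **Phases.** While the matching is not perfect, erase all primes and covers, cover the columns containing a star, and repeat the following steps.
>
> (a) If there is no uncovered zero, let $h$ be the least uncovered entry. Add $h$ to each covered row and subtract $h$ from each uncovered column.
>
> (b) Prime an uncovered zero. If its row contains a star, cover that row and uncover the column of the star. Otherwise, follow the alternating path of primes and stars from this prime to an unmatched column, augment along it, and end the phase.

A greedy step is an augmentation along a single arc.

**Lemma 4.** *Every augmentation of the HM uses a globally cheapest path for the costs $\bar c$.*

**Proof.** Whenever (a) is executed, each star and each prime is covered exactly once, and so it remains zero. Only uncovered entries decrease, so $c'\ge0$ throughout.

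Every covered row or column contains a star, and matched nodes stay matched. So a row or column that is unmatched now has never been covered. Let $\eta$ be the sum of all values $h$ used so far. Then step (a) has shifted each unmatched row by $0$ and each unmatched column by $-\eta$. By (1), every augmenting path $H$ satisfies

$$\bar c^\top H=c'^\top H+\eta. \tag{2}$$

The backward arcs of $H$ are stars, so $c'^\top H\ge0$. The path used by the HM consists of zeros of $c'$, so it minimizes (2). ∎

By Corollary 1, the HM walks in the face $F$ where $s_\ell^+=0$ for $\ell\in L$ and $s_t^-=0$ for $t\in T$. After deleting these slack arcs, $F$ is the polytope

$$y\ge0,\qquad \sum_{a\text{ incident to }i}y_a=1\quad(i\in N). \tag{3}$$

The upper bounds on $x$ are implied.

**Theorem 3.** *Every circuit walk in $F$ is an edge walk. In particular, the HM performs an edge walk.*

**Proof.** Let $y$ be a vertex of $F$. By (3), no node of $N$ meets exactly one arc of fractional value. If there were such arcs, $(\ast)$ would give a cycle feasible in both directions. So $y$ is a $0/1$ vector, and each node of $N$ meets exactly one arc of its support $S$.

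Let $g$ be a circuit feasible at $y$ in $F$, with arc set $Z$. Let $Q$ be the face of $F$ on which all variables outside $S\cup Z$ vanish. At each node of $N$ on the cycle, $g$ decreases one of the two cycle arcs, so this arc is the node's only arc in $S$. Hence an arc of $S\setminus Z$ shares no node of $N$ with any other arc of $S\cup Z$. It has an end in $N$, so (3) fixes its value to $1$ on $Q$.

The points of $Q$ therefore differ from $y$ only on $Z$, that is, by multiples of $g$. So $Q$ is an edge, and the maximal step along $g$ ends at its other vertex. ∎

For the pivot rule, put $q_\ell=p_\ell$ on $L$ and $q_t=-p_t$ on $T$, so that $\bar c=c-A_G^\top q$. As in [4], our objective keeps the original arc costs.

**Theorem 4.** *For minimizing $f=(c,\ M\mathbf 1-q,\ M\mathbf 1+q)$ over $P$, Dantzig's rule replicates every run of the HM.*

**Proof.** Since $0\le\bar c\le c$, we have $M>\|\bar c\|_1$. By Lemma 4 and Theorem 1, the claim holds for $\bar f=(\bar c,M\mathbf 1,M\mathbf 1)$. The difference $f-\bar f=(A_G^\top q,-q,q)$ is a linear combination of the equation rows of $P$. So $f$ and $\bar f$ agree on all circuits. ∎

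*Remark.* The objective of [4] also forces the end nodes $(\ell_k,t_k)$ of the $k$-th path of one given run, leaving ties only between paths with these ends. To recover this, subtract $k\varepsilon$ from the costs of $s^-_{\ell_k}$ and $s^+_{t_k}$ for each $k$, with $\varepsilon>0$ small. At step $k$, the run's path is already globally cheapest, and its ends have the least index among the unmatched nodes. It now strictly beats every path with other ends.

**Corollary 2.** *For the same objective, the primal Simplex method on $F$ with the largest-coefficient rule replicates every run of the HM.*

**Proof.** By Lemma 2, the bases of (3) are spanning trees. A pivot follows the cycle $g$ closed by the entering arc, and its reduced cost is $f^\top g$. So every edge at a vertex follows a circuit feasible in $F$, and its coefficient is $f^\top g$. By Theorem 3, every such circuit follows an edge. The largest-coefficient rule is therefore Dantzig's rule on $F$, and Theorem 4 applies. ∎

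This completes the proof of the Main Theorem.

## 4 Conclusion and Outlook

All three algorithms move along the circuits with $w^\top g=-2$, and they differ only in how they rank these circuits. We close with the fourth algorithm considered in [4], and with an addition on degeneracy.

### 4.1 Preflow-Push

Let $b=0$. The Preflow-Push Algorithm first saturates the arcs leaving $\sigma$, one at a time. It then repeatedly pushes flow from a node $i\ne\sigma,\tau$ with $e_i>0$ along one residual arc selected by distance labels. The amount is the smaller of $e_i$ and the residual capacity.

**Lemma 5** (cf. [4, Lemma 5])**.** *The Preflow-Push Algorithm performs a circuit walk in the face where $s_\sigma^-=0$ and $s_i^+=0$ for all $i\ne\sigma$. The walk can be general.*

**Proof.** All nodes other than $\sigma$ keep nonnegative excess. The excesses sum to zero, so $e_\sigma\le0$ and the lifts lie in the stated face. Each change of flow alters one arc, and one slack at each of its ends, so it follows a triangle through $r$. It ends when the arc reaches a bound or $s_i^-$ reaches zero, so the step is maximal.

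In the network of Example 1, the successive pushes along $(1,3)$, $(3,\tau)$, $(2,1)$, $(1,4)$, $(4,\tau)$ each move one unit one step closer to $\tau$. They are therefore admissible for the initial labels, and they end at the non-vertex with $x=\mathbf 1$. ∎

We do not address the question, raised in [4], of a pivot rule for this walk.

### 4.2 Degenerate Pivots

At a degenerate vertex, a single basis need not display all edges. So Corollary 2, like its counterpart in [4], does not describe the Simplex method in tableau form. That version also replicates a run of the HM. The proof is the parametric argument of Gass and Saaty [12]; see [6, 16] for earlier links between Simplex variants and successive shortest paths.

**Proposition 1.** *Start the Simplex method for (3) at the slack basis, with the objective of Theorem 4, and always enter a variable of most negative reduced cost. Then every nondegenerate pivot augments along a globally cheapest path for $\bar c$. Ties can be resolved so that the visited vertices form the walk of some run of the HM.*

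**Proof.** Let $\alpha$ and $\beta$ be the reduced cost vectors for $(\bar c,0,0)$ and $w$, so that the one for $f$ is $\alpha+M\beta$. Their nonbasic entries are values on circuits, so $|\alpha_a|<M$ and $\beta_a\in\{0,\pm2\}$.

We claim that each visited basis satisfies $\alpha+\lambda\beta\ge0$ for some $\lambda\in[0,M)$. At the slack basis, take $\lambda=0$. Given such a $\lambda$, the improving variables are exactly those with $\beta_a=-2$, and the rule enters one of these with least $\alpha_a$. Raise $\lambda$ to $\alpha_a/2$. The vector $\alpha+\lambda\beta$ stays nonnegative and now vanishes at $a$, so the pivot leaves it unchanged. This proves the claim.

With this new $\lambda$, the vertex before the pivot minimizes $(\bar c,0,0)+\lambda w$ over $F$. So all its augmenting paths have $\bar c$-cost at least $2\lambda$. By Lemma 3, a nondegenerate pivot follows an augmenting path, and its cost is $\alpha_a=2\lambda$. This proves the first assertion.

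A zero of $\bar c$ between unmatched nodes has $\alpha_a=0$ and $\beta_a=-2$, so it may always enter. Resolve ties so as to begin with a greedy stage of the HM. Choose leaving variables lexicographically, which ensures termination [8]. The final matching is perfect, since any arc between unmatched nodes is improving. It remains to show that a phase of the HM can be made to use any given globally cheapest path $H$.

List the forward arcs of $H$ as $(\ell_1,t_1),\dots,(\ell_k,t_k)$, where $t_1$ and $\ell_k$ are unmatched and each $(\ell_j,t_{j+1})$ is a star. Suppose that the first $j-1$ of them are primed and that the rows $\ell_j,\dots,\ell_k$ are uncovered, as holds initially for $j=1$. Then $(\ell_j,t_j)$ is uncovered, and we prime it as soon as it is zero.

While it is positive, no uncovered zero lies in an unmatched row or in a row $\ell_i$ with $i\ge j$. Otherwise, take the alternating path of zeros from that entry to an unmatched column. In the second case, precede it by the part of $H$ from $\ell_k$ to $\ell_i$. This gives an augmenting path of smaller $c'$-cost than $H$, contradicting (2). So the supposition persists, and the phase ends with $H$. ∎
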